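# Beyond Sample Selection: Optimal Noise Effects in Wildly Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *wildly unsupervised domain adaptation* (WUDA), a target classifier is learned from unlabeled target data and from source data whose labels were corrupted by an unknown process. Liu et al. proved that noise effects vanish if one can select an almost clean and representative part of the data. We show that such a selection may not exist, and we determine the optimal noise effects without it. Take any domain adaptation method designed for $m$ clean labels. Suppose that we have $n$ labels corrupted by an unknown transition matrix with margin $\gamma$, and put $N=\gamma^2n$. For a fixed number of classes and fixed confidence, the least possible increase in target risk has worst-case order

$$\min\Big\{1,\ \ m\sqrt{\frac{v\ln(1/\alpha)}{\alpha N}},\ \ \frac{md\ln(e+N/d)}{N}\Big\}.$$

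Here $d$ is the dimension of the class of labeling functions. Each label is assumed to have an unknown pure region of mass $\alpha$ in a family of VC dimension $v$. Either dimension may be infinite. The middle term is attained by a one-step approach that corrects the output of the adaptation method. The lower bound holds for all procedures.

**Index Terms:** transfer learning, label noise, minimax rates.

## 1 Introduction

*Unsupervised domain adaptation* (UDA) uses labeled source data and unlabeled target data to classify the target domain. Liu et al. [1] introduced WUDA, in which the source labels are noisy.

Their main theorem [1, Theorem 3] bounds the target risk by the usual adaptation terms plus noise effects of size $4\epsilon$. It requires a selection rule that rarely keeps incorrect source labels or incorrect pseudo labels; the two error probabilities are denoted $\rho^s_{01}$ and $\rho^t_{01}$. It also requires the selected source data to follow a mixture that gives weight $1-\rho^s_{01}$ to the clean distribution [1, Eq. (9)]. Their rate [1, Corollary 1] assumes that both probabilities decay like the inverse square root of the sample size, an assumption supported by experiments.

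This leaves open how small noise effects can be made from the data alone. We answer the question for an unknown transition matrix. Our benchmark is an arbitrary UDA method trained on correct labels. The comparison therefore covers every way in which source noise harms that method, including through its representation and its pseudo labels. There are three main findings.

1. **Selection can be impossible.** There are problems on which no rule for selecting or repairing examples approaches the clean distribution (Theorem 1).
2. **Selection is unnecessary.** If each class has one easy region, every UDA method can be corrected with noise effects $O(m/\sqrt n)$ (Theorem 4). This needs no bound on the complexity of the method or of the labeling function, and no relation between the domains.
3. **The rates are optimal.** The better of this correction and plain relabeling is optimal jointly in $m,n,\gamma,\alpha,v,d$ and the confidence level (Theorem 3, the main result).

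As a consequence, in the worst case it takes

$$\Theta\big(\gamma^{-2}\min\{m^2v\alpha^{-1}\ln(1/\alpha),\ md\ln m\}\big)$$

noisy source labels to replace $m$ clean ones (Corollary 1). In realizable learning without domain shift, the same noise costs only a factor $\gamma^{-2}$ and a logarithm [12].

## 2 Literature Review

UDA theory usually bounds target risk by source risk and a measure of shift [2]. The moduli of transfer of Hanneke and Kpotufe [3] unify many such bounds. For noisy sources, Han et al. [4] give a bound in which the source risk and the ideal joint error are computed under the noisy distribution. Yu et al. [5] study transfer under class-conditional noise.

In a single domain, Gui et al. [6] explain small-loss selection under diagonal dominance. Loss correction by the inverse transition matrix is developed in [7], [8], [9]. Estimation of noise rates from pure regions or anchor points appears in [10], [11], and fast rates for empirical risk minimization under bounded noise appear in [12].

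We know of no earlier work that determines the cost of unknown label noise for an arbitrary adaptation method. Section 8 gives closer comparisons.

## 3 Preliminary

### 3.1 Notations

- $\mathcal X$ is the instance space, $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and $\Sigma\subset\mathbb R^K$ is the probability simplex.
- $P_s$ and $P_t$ are the source and target distributions on $\mathcal X\times\mathcal Y$.
- A randomized classifier is a map $h:\mathcal X\to\Sigma$. Its target risk is $R_t(h)=\mathbb E_{P_t}[1-h_Y(X)]$.
- $S=((X_i,Y_i))_{i\le n}$ is an i.i.d. sample from $P_s$. An independent unlabeled target sample $D_t$, of any size, is also given.
- $\|\cdot\|$ is the Euclidean norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.
- The *graph dimension* of $\mathcal F\subset\mathcal Y^{\mathcal X}$ is the maximum, over $g:\mathcal X\to\mathcal Y$, of the VC dimension of the sets $\{f\ne g\}$, $f\in\mathcal F$. For $K=2$ it is the VC dimension.
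- $c$ and $C$ denote positive absolute constants that may change between occurrences.

All maps are measurable, and all classes of sets and labeling functions are countable.

### 3.2 Label noise from a transition matrix

The learner sees $\tilde S=((X_i,\tilde Y_i))_{i\le n}$. Labels are corrupted independently, with $\Pr(\tilde Y=j\mid X,Y=k)=Q_{kj}$. The matrix $Q$ is unknown. It belongs to the set $\mathcal Q_\gamma$ of invertible stochastic matrices satisfying

$$Q_{kk}-Q_{kj}\ge\gamma,\qquad Q_{kk}-Q_{jk}\ge\gamma\quad(j\ne k),\qquad \|Q^{-1}\|_\infty\le1/\gamma. \tag{1}$$

The first two conditions quantify the diagonal dominance assumed in [1].

All three hold if $Q_{kk}\ge(1+\gamma)/2$ for every $k$. For the third, inspecting a largest coordinate of $z$ gives $\|Qz\|_\infty\ge\gamma\|z\|_\infty$. Thus (1) covers symmetry flipping and pair flipping at every noise rate below $1/2$.

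### 3.3 Two standard tools

**Fact 1** (relative approximation [13], [14]). Let a class of sets have VC dimension at most $w\ge1$, and let $p,\theta,\delta\in(0,1/2]$. Suppose that

$$n\ge C\,\frac{w\ln(1/p)+\ln(1/\delta)}{\theta^2p}.$$

Then, with probability at least $1-\delta$, the empirical measure $\hat P$ of $n$ i.i.d. draws from $P$ satisfies $|\hat P(E)-P(E)|\le\theta\max\{P(E),p\}$ for every $E$ in the class.

**Fact 2** (Hoeffding [15], [16]). Let $U$ be a U-statistic of $n$ i.i.d. observations with a symmetric kernel $\phi$ of order $m$ and range in $[0,1]$. Then $\operatorname{Var}U\le(m/n)\operatorname{Var}\phi$, and $\Pr(U\le\mathbb EU-z)\le\exp(-2\lfloor n/m\rfloor z^2)$ for $z>0$.

## 4 Noise Effects in Wildly Unsupervised Domain Adaptation

A *UDA method* $A$ maps $m\le n$ labeled examples and $D_t$ to a classifier. Any internal randomness is averaged into its output. We also average over the order of its inputs, which makes $A$ symmetric and preserves its expected risk. Define

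$$\bar A(S)=\binom nm^{-1}\sum_{|I|=m}A\big((X_i,Y_i)_{i\in I},D_t\big).$$

This is the oracle that runs $A$ on $m$ random source examples with their correct labels. It is the subagged version of $A$ [23]. Its expected risk equals that of $A$ on $m$ clean examples, which we denote by $\mathbb ER_t(A)$.

We use two conditions on the source.

**(E) Easy regions.** A known family $\mathcal E$ of sets has VC dimension at most $v$. For every $k$ there is an unknown $E_k\in\mathcal E$ of source mass at least $\alpha$ on which $Y=k$ almost surely.

**(F) Labeling function.** A known class $\mathcal F$ has graph dimension at most $d$, and $Y=f(X)$ under $P_s$ for some $f\in\mathcal F$.

We write $v=\infty$ or $d=\infty$ when the corresponding condition is dropped. A task $(P_s,P_t,Q)$ is *admissible* if $Q\in\mathcal Q_\gamma$ and $P_s$ satisfies the retained conditions. The target $P_t$ is arbitrary.

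**Problem 1** (Optimal noise effects). Find the infimum $\Delta$ of all $\epsilon\ge0$ with the following property. For every $\mathcal X,\mathcal E,\mathcal F$ and $A$, there is a procedure $B$ such that, on every admissible task,

$$R_t\big(B(\tilde S,D_t)\big)\le R_t\big(\bar A(S)\big)+\epsilon\quad\text{with probability at least }1-\delta. \tag{2}$$

Throughout, $0<\gamma\le1/2$, $0<\alpha\le1/(2K)$, $0<\delta\le0.01$, $v\ge1$ and $d\ge10$. We put $N=\gamma^2n$, $L=\ln(1/\delta)$, and

$$\epsilon_E=\sqrt{\frac{v\ln(1/\alpha)+L}{\alpha N}},\qquad \epsilon_F=\frac{d\ln(e+N/d)+L}{N},\qquad \epsilon_*=\min\{1,m\epsilon_E,m\epsilon_F\}.$$

**Remark 1.** Condition (E) says that some part of each class follows a simple pattern. That part may be unrepresentative, and labels elsewhere may be arbitrarily complex or random.

## 5 Analysis of the WUDA Problem

This section establishes two obstructions. Theorems are proved in the main text, and complete proofs of all lemmas are in the Appendix.

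### 5.1 Cleaning the data first can fail

**Theorem 1.** *Let $K=2$, and flip labels with a known probability $\rho\in(0,1/2)$. For every $n$ there is a finite family of sources with deterministic labels, satisfying (E) with $v=1$ and $\alpha=1/4$, with the following property. For every randomized map $T$ from $\tilde S$ to one labeled example, some source in the family satisfies*

$$\mathrm{TV}\big(\mathrm{law}(T(\tilde S)),P_s\big)\ge0.3\rho .$$

*Proof.* Give mass $1/4$ to each of two points $x_1,x_2$, labeled $1,2$. Spread the remaining mass uniformly over a set $M$ of $10n^2$ points. The family consists of all labelings $f$ of $M$.

Let $\epsilon$ be the largest total variation distance in the family. Draw $f$ uniformly and write $T(\tilde S)=(X',Y')$. Then $\Pr(X'\in M)\ge1/2-\epsilon$ and $\Pr(Y'\ne f(X'))\le\epsilon$.

With probability at least $0.95$, no point of $M$ occurs twice in $\tilde S$. On this event, each label of each point of $M$ has posterior probability at least $\rho$. Hence $\epsilon\ge\rho(0.45-\epsilon)$, which gives $\epsilon\ge0.3\rho$. ∎

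**Remark 2.** Consider a rule that keeps a fixed number of examples, as small-loss selection does, and let $T$ return a random kept example. Eq. (9) of [1] bounds the distance above by $\rho^s_{01}$. So the hypothesis of [1, Theorem 3] cannot be met with small $\epsilon$ on this family.

More generally, any cleaning step chosen independently of $A$ can raise the expected risk by $0.3\rho$. To see this, take $m=1$ and a constant target label. Let $A$ err exactly when its input falls in a set witnessing the distance.

### 5.2 A lower bound for all approaches

The next construction hides a sparse set of labels by slightly changing the noise rate. It also hides the easy region that would reveal this change.

For finite $v,d$, put $r=\lfloor d/10\rfloor$ and $v'=\min\{v,r\}$. Let $q$ be the largest power of two not exceeding $1/(2\alpha)$. Then

$$r\ge d/20,\qquad q\ge2,\qquad q>1/(4\alpha),\qquad \ln q\ge\tfrac13\ln(1/\alpha). \tag{3}$$

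**Lemma 1.** *Let $p\le1/4$ be a power of $1/2$. There are $\mathcal X,\mathcal E,\mathcal F$, a set $M\subset\mathcal X$, and finitely many admissible tasks, consisting of one null task and several alternatives, with the following properties.*

*(a) All tasks have the same source marginal, and their target marginal is a point mass at $x_*$. In each task, one function in $\mathcal F$ labels both domains.*

*(b) In the null task, all of $M\cup\{x_*\}$ has label $1$. In each alternative, $x_*$ has label $2$ and $P_s(X\in M,Y=2)\ge p/4$.*

*(c) Let $\mathbb P_0$ be the law of $\tilde S$ in the null task, and $\mathbb P_1$ its average law over the alternatives. Then*

$$\chi^2(\mathbb P_1\,\|\,\mathbb P_0)\le q^{-v'}\big(e^{5Np^2/q}-1\big)+p^r\big(e^{5Np}-1\big). \tag{4}$$

*Proof (sketch).* The easy region and the sparse set are built from hyperplanes over two finite fields. Two alternatives can be positively correlated only if they share a hyperplane. See Appendix A.1.

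Let $A_0$ predict class $2$ if one of its $m$ examples lies in $M$ and has label $2$. Otherwise it predicts class $1$.

**Theorem 2.** *If $n\ge Cm$, then $\Delta\ge c\,\epsilon_*$.*

*Proof.* The quantity $\Delta$ is nondecreasing in $v$ and $d$, so we may assume that both are finite. Let $p$ be the largest power of $1/2$ satisfying

$$p\le\frac1{4m},\qquad \frac{5Np^2}{q}\le v'\ln q+\frac L2,\qquad 5Np\le r\ln\frac1p+\frac L2. \tag{5}$$

These conditions are preserved when $p$ decreases. For $n\ge Cm$ they hold for the power of $1/2$ in $[4/n,8/n)$, because that value has $5Np\le10\le\ln(n/8)$ and $5Np^2\le80/n$. Thus $np\ge4$.

*Step 1: $mp\ge c\epsilon_*$.* Put $u=d/N$ and $\psi=u\ln(e+1/u)$, so that $\epsilon_F=\psi+L/N$. For $u\le1$ we have $\psi\le2\sqrt u$.

Any $z\le\min\{1/4,\psi/200\}$ satisfies $\ln(1/z)\ge\frac12\ln(e+1/u)$. For $u\le1$ this follows from $z\le\sqrt u/2$, and for $u>1$ from $z\le1/4$. By (3), such a $z$ meets the third condition in (5). So does any $z\le\min\{1/4,L/(10N)\}$. Applying (3) to the second condition as well, we obtain

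$$p\ge c\min\Big\{\frac1m,\ \sqrt{\frac{v'\ln(1/\alpha)+L}{\alpha N}},\ \epsilon_F\Big\}.$$

If $v'=v$, this is the claim. Otherwise $v'=r$, and the square root is at least $\sqrt{u/20+L/N}\ge c\min\{1,\epsilon_F\}$. The claim follows again.

*Step 2: $\Delta\ge mp/32$.* Suppose that $B$ satisfies (2) for $A_0$ with some $\epsilon<mp/32$. Let $\mathcal T$ be the event that its output gives probability greater than $\epsilon$ to class $2$ at $x_*$. The oracle has risk zero in the null task, so $\mathbb P_0(\mathcal T)\le\delta$.

In an alternative, the number of examples in $M$ with true label $2$ stochastically dominates $\mathrm{Bin}(n,p/4)$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [24]. Since $np\ge4$, the count is at least $np/8$ with probability at least $1/2$.

In that case, the oracle gives class $2$ probability at least $1-(1-p/8)^m\ge mp/16>2\epsilon$. Hence $\mathbb P_1(\mathcal T)\ge1/2-\delta$.

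By (4) and (5), $\chi^2\le2\delta^{-1/2}$. The Cauchy–Schwarz inequality now gives

$$0.24<(1/2-\delta)^2\le(1+\chi^2)\,\mathbb P_0(\mathcal T)\le\delta+2\sqrt\delta\le0.21,$$

a contradiction. ∎

## 6 How to Attain the Optimal Noise Effects

Under (F), the source labels can be repaired. The following is a multiclass form of the familiar bounded-noise rate [12].

**Lemma 2.** *Assume (F), and let $\hat f\in\mathcal F$ minimize the number of disagreements with $\tilde S$. With probability at least $1-\delta$, the fraction of indices with $\hat f(X_i)\ne Y_i$ is at most $C\epsilon_F$.*

*Proof (sketch).* Row dominance makes the excess noisy error at least $\gamma$ times the clean error. Fact 1 transfers this to the sample. See Appendix A.2.

Under (E) alone, Theorem 1 rules out repair, but the matrix can still be estimated. Among the sets in $\mathcal E$ of empirical mass at least $\alpha/2$, let $\hat E_k$ maximize the relative frequency of noisy label $k$. Let row $k$ of $\hat Q$ be the empirical distribution of noisy labels in $\hat E_k$. This follows the approach of [10].

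We allow impure regions here. Condition $(\mathrm E_\beta)$ is (E) with purity relaxed to $P_s(Y\ne k\mid X\in E_k)\le\beta$. Put

$$\kappa=\sqrt{\frac{v\ln(1/\alpha)+K+L}{\alpha N}}+\frac\beta\gamma .$$

**Lemma 3.** *Assume $(\mathrm E_\beta)$ and $\kappa\le c$. With probability at least $1-\delta$, the matrix $\hat Q$ is defined and invertible, and $\|Q\hat Q^{-1}-I\|_\infty\le C\kappa$.*

*Proof (sketch).* By column dominance, a region that nearly maximizes the frequency of label $k$ is nearly pure. See Appendix A.3.

We apply the estimated inverse to the whole method. For a $K\times K$ matrix $G$, define the $\mathbb R^K$-valued function

$$\tilde A_G(\tilde S)=\binom nm^{-1}\sum_{|I|=m}\ \sum_{k\in\mathcal Y^I}\Big(\prod_{i\in I}G_{\tilde Y_i,k_i}\Big)\,A\big((X_i,k_i)_{i\in I},D_t\big). \tag{6}$$

The term for one set $I$ can have variance exponential in $m$. The average over $I$ is nevertheless accurate once $N\gg m^2$.

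**Lemma 4.** *Let $G$ be fixed, with $\|QG-I\|_\infty\le\eta\le1/(2m)$, and let $N\ge2m^2$. For every $S$, $D_t$ and $x$,*

$$\mathbb E\Big[\big\|\tilde A_G(\tilde S)(x)-\bar A(S)(x)\big\|\ \Big|\ S,D_t\Big]\le2m\eta+\frac{2m}{\sqrt N}.$$

*Proof (sketch).* Expand (6) into orthogonal interactions of the label noises. An interaction of order $j$ occurs in at most a fraction $(m/n)^j$ of the sets $I$. See Appendix A.4.

We can now state the main result.

**Theorem 3** (Optimal noise effects). *If $n\ge Cm$, then*

$$c\,\epsilon_*\le\Delta\le C\sqrt K\,\epsilon_* .$$

*The factor $\sqrt K$ can be dropped when $K\le v\ln(1/\alpha)+L$. In particular, every UDA method $A$ has a counterpart $B$ such that, on every admissible task and with probability at least $1-\delta$,*

$$R_t(B)\le\underbrace{R_t(\bar A(S))}_{\text{risk with clean labels}}+\underbrace{C\sqrt K\,m\,\min\Big\{\sqrt{\tfrac{v\ln(1/\alpha)+L}{\alpha\gamma^2n}},\ \tfrac{d\ln(e+\gamma^2n/d)+L}{\gamma^2n}\Big\}}_{\text{noise effects}} .$$

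*Proof.* The lower bound is Theorem 2, and $\Delta\le1$ is trivial.

Under (F), relabel the sample with $\hat f$ and apply $\bar A$. On the event of Lemma 2, a random $m$-subset contains a wrong label with probability at most $Cm\epsilon_F$. Every other subset gives the same output as in $\bar A(S)$. Hence $\Delta\le Cm\epsilon_F$.

Under (E), Theorem 4 below, with $\beta=0$, gives $\Delta\le Cm\kappa$. Its proof does not use the present theorem. Finally, $\kappa\le\sqrt K\epsilon_E$ always, and $\kappa\le\sqrt2\epsilon_E$ when $K\le v\ln(1/\alpha)+L$. ∎

**Remark 3.** No selection hypothesis is made in either domain. Every bound on $\mathbb ER_t(A)$ for clean labels now carries over to WUDA, at the additional cost of the noise effects and $\delta$. Pseudo-label errors that $A$ would make even with a clean source remain in the first term.

## 7 A One-step Approach without Clean Examples

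### 7.1 Training procedure

**Algorithm 1.** The inputs are $\tilde S,D_t,A,\mathcal E,\alpha,\delta$.

1. Compute $\hat Q$ from the first $\lfloor n/2\rfloor$ examples, and set $G=\hat Q^{-1}$.
2. From the remaining examples, form $s=\lceil32\ln(3/\delta)\rceil$ disjoint blocks of size $n'=\lfloor n/(2s)\rfloor$.
3. For each block $b$, evaluate (6) on that block at $x$. Let $h_b(x)$ be the Euclidean projection of the result onto $\Sigma$.
4. Output $\hat h(x)\in\arg\min_{z\in\Sigma}\sum_b\|z-h_b(x)\|$, breaking ties lexicographically.

If a step is undefined, output any classifier. Step 4 is the geometric-median method of confidence amplification [21].

### 7.2 A generalization bound

**Theorem 4.** *Assume $(\mathrm E_\beta)$ and $Q\in\mathcal Q_\gamma$. For every UDA method $A$ and every $P_t$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$R_t(\hat h)\le R_t(\bar A(S))+Cm\Big(\sqrt{\frac{v\ln(1/\alpha)+K+L}{\alpha\gamma^2n}}+\frac\beta\gamma\Big).$$

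*Proof.* The added term is $Cm\kappa$. We may assume that $m\kappa$ is below a small absolute constant, since otherwise the bound is trivial. Then $n'\ge n/(4s)$ and $\gamma^2n'\ge2m^2$.

Apply Lemma 3 to the first half of the sample. With probability at least $1-\delta/3$,

$$\|QG-I\|_\infty\le\eta:=C\kappa\le1/(2m).$$

Condition on such a $G$ and on $D_t$. Let $\bar h(x)$ be the expected output of $A$ at $x$ on $m$ fresh clean examples, given $D_t$. Projection onto $\Sigma$ does not increase the distance to $\bar h(x)\in\Sigma$. Lemma 4 and the variance bound of Fact 2, summed over coordinates, give for every $x$

$$\mathbb E\|h_b(x)-\bar h(x)\|\le\omega:=2m\eta+\frac{2m}{\gamma\sqrt{n'}}+\sqrt{\frac m{n'}}\le Cm\kappa .$$

Call block $b$ *good* if $\int\|h_b-\bar h\|\,dP_t\le8\omega$. The blocks are conditionally independent, and each is good with probability at least $7/8$ by Markov's inequality. By Hoeffding's inequality, at least $3s/4$ blocks are good, except with probability $e^{-s/32}\le\delta/3$.

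On that event, Step 4 and the triangle inequality give, at every $x$,

$$0\ge\sum_b\big(\|\hat h-h_b\|-\|\bar h-h_b\|\big)\ge\frac s2\|\hat h-\bar h\|-2\sum_{b\text{ good}}\|h_b-\bar h\| .$$

Here each good term is at least $\|\hat h-\bar h\|-2\|h_b-\bar h\|$, and each other term is at least $-\|\hat h-\bar h\|$. Integrating yields

$$R_t(\hat h)-R_t(\bar h)\le\int\|\hat h-\bar h\|\,dP_t\le32\omega.$$

Finally, given only $D_t$, the quantity $R_t(\bar A(S))$ is a U-statistic with mean $R_t(\bar h)$. By Fact 2, with probability at least $1-\delta/3$,

$$R_t(\bar h)\le R_t(\bar A(S))+\sqrt{m\ln(3/\delta)/n}.$$

The last term is at most $Cm\kappa$. A union bound over the three events finishes the proof. ∎

On the family of Theorem 1, the noise effects are therefore $O(m/\sqrt n)$ for fixed $\rho$ and $\delta$, although no clean example can be produced.

### 7.3 How many noisy labels are needed?

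The lower bound persists in expected risk, where it separates nearly perfect classification from nearly random guessing.

**Corollary 1.** *Let $m\ge160$ and*

$$n_*=\gamma^{-2}\min\{m^2v\alpha^{-1}\ln(1/\alpha),\ md\ln m\}.$$

*(a) If $n\ge CKn_*$, every $A$ has a counterpart $B$ with $\mathbb ER_t(B)\le\mathbb ER_t(A)+0.02$ on all admissible tasks.*

*(b) If $n\le cn_*$, there is a family of admissible tasks on which one method with $m$ clean labels always has expected risk at most $0.01$. Every procedure with $n$ noisy labels has expected risk at least $0.45$ on some task in this family.*

*Proof.* Part (a) follows from Theorem 3 with $\delta=0.01$.

For (b), we may replace an infinite $v$ or $d$ by a sufficiently large finite value. Use Lemma 1 with $p\in[20/m,40/m)$. The expected risk of $A_0$ is at most $(1-p/4)^m\le e^{-5}<0.01$.

For small $c$, (3) gives

$$5Np\le0.01\,r\ln(1/p),\qquad 5Np^2/q\le0.01\,v'\ln q .$$

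The first inequality uses the second term of $n_*$. The second inequality uses the first term if $v'=v$, and the second term if $v'=r$.

Since $w^{0.99}-w\le0.01$ on $[0,1]$, (4) gives $\chi^2\le0.02$. Hence $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le0.1$. The null task and the alternatives have different labels at $x_*$, so the null risk and the average alternative risk sum to at least $0.9$. ∎

## 8 Comparison to Related Works

**Relations to Butterfly.** Theorem 3 of [1] turns an assumed selection accuracy into a bound on noise effects. Our Theorem 3 starts from conditions on the distribution, constructs the procedure, and proves that its rate is optimal. It also applies where the required selection does not exist. The two sets of hypotheses are not nested: [1] also allows noise that has no transition matrix, provided a good selector is supplied. Theorems 1 and 4 together give a rigorous form of the view in [1] that a one-step approach can outperform cleaning followed by adaptation.

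**Relations to transfer bounds.** Discrepancy and modulus bounds [2], [3], [4] pass through the source risk of a classifier. Theorem 4 does not require the source labeling to be learnable, and it preserves whatever target performance $A$ has. Our rate is a worst case over methods. A particular method, such as risk minimization under small discrepancy, may be cheaper to protect.

**Relations to loss correction.** For $m=1$, formula (6) is the unbiased correction of [7], [8], [9]. Van Rooyen and Williamson [9] show that invertible noise changes their risk-minimization upper bounds and their two-point lower bounds only by constants. Corollary 1 shows that adaptation can instead require a quadratic increase in sample size. This obstruction involves many tasks at once. In that family, $O(m/\gamma^2)$ noisy labels distinguish the null task from any single alternative, by inspecting the set where their labels differ.

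**Relations to other reductions.** Debiased pairwise U-statistics under randomized response appear in [17], and coordinatewise debiasing of several private statistics appears in [18]. Signed kernels are used for reductions between statistical models in [19]. Subsampling is used to convert arbitrary algorithms between contamination models in [20]. Our variance calculation is a Hoeffding decomposition [15], and our lower bound uses the second-moment method for mixtures [22]. The contribution here is the guarantee for an arbitrary method under an estimated matrix, together with the construction that matches it.

## 9 Conclusions

For a fixed number of classes, we determined the optimal worst-case noise effects in WUDA under an unknown transition matrix, up to constant factors. Relabeling is optimal when $\epsilon_F\le\epsilon_E$. Otherwise it is optimal to estimate the matrix from easy regions and correct the output of the adaptation method.

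These results concern sample size. Direct evaluation of (6) takes time exponential in $m$. Efficient versions for structured methods, and the exact dependence on $K$, remain open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

**Hyperplanes.** For a prime power $w$ and $j\ge1$, give $Z(w,j)=(\mathbb F_w^j\setminus\{0\})\times\mathbb F_w$ the uniform measure. For $a\in\mathbb F_w^j$, let

$$H_a=\{(u,z):\langle a,u\rangle=z\}.$$

Each $H_a$ has measure $1/w$. For $a\ne a'$, the intersection $H_a\cap H_{a'}$ has measure

$$\frac1w\cdot\frac{w^{j-1}-1}{w^j-1}\le w^{-2}.$$

These sets, together with the empty set, have VC dimension at most $j$. Indeed, suppose that $z_1,\dots,z_D$ are shattered. The sets $\{a:z_1,\dots,z_i\in H_a\}$, for $1\le i\le D$, are then nonempty, strictly decreasing affine subspaces. The first has dimension $j-1$, so $D\le j$.

**Marginals.** Let $M=Z(q,v')\times Z(1/p,r)$, and write $H_a$ and $H'_b$ for the hyperplanes in the two factors. Let

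$$\mathcal X=M\cup\{x_2,\dots,x_K,x_*\}.$$

The source marginal spreads mass $1/2$ uniformly over $M$ and mass $1/2$ uniformly over $x_2,\dots,x_K$. The target marginal is the point mass at $x_*$.

**Labels.** Every task labels $x_k$ with $k$. The null task labels $M\cup\{x_*\}$ with $1$. For $(z,z')\in M$, define

$$g_{a,b}(z,z')=\mathbf 1\{z\notin H_a\}\,\mathbf 1\{z'\in H'_b\}.$$

Alternative $(a,b)$ labels $M$ with $1+g_{a,b}$ and labels $x_*$ with $2$. The mean of $g_{a,b}$ on $M$ is $t=(1-1/q)p\in[p/2,1/4]$. Let $\mathcal F$ consist of all these labelings. Parts (a) and (b) follow.

**Condition (E).** Let $\mathcal E$ consist of the sets $H_a\times Z(1/p,r)$ and the singletons $\{x_k\}$. A shattered set lies inside one member of $\mathcal E$, so the VC dimension is at most $v'\le v$.

In alternative $(a,b)$, the set $H_a\times Z(1/p,r)$ has label $1$ and mass $1/(2q)\ge\alpha$. In the null task any such set works. Each singleton is pure and has mass at least $\alpha$.

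**Condition (F).** By Sauer's lemma, $\mathcal F$ induces at most $(10e)^{2r}+1<2^{10r}$ labelings on any $10r$ points of $M$. The point $x_*$ adds at most one to the dimension, and the points $x_k$ add nothing. Only two labels occur on $M\cup\{x_*\}$, so the graph dimension is at most $10r\le d$.

**Noise.** Put $\rho=(1-\gamma)/2\in[1/4,1/2)$. The null matrix exchanges labels $1$ and $2$ with probability $\rho$ and preserves all other labels.

The alternatives use the same matrix, except that label $1$ becomes $2$ with probability

$$\rho'=\rho-\frac{\gamma t}{1-t}\in(0,\rho).$$

All diagonal entries are at least $(1+\gamma)/2$, so both matrices belong to $\mathcal Q_\gamma$.

**Divergence.** Outside $M$, all tasks give the same observations. On $M$, the probability of $\tilde Y=2$ is $\rho$ in the null task. In an alternative with indicator $g$, it is

$$\rho+\frac{\gamma\,(g-t)}{1-t}.$$

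Let $\ell_g$ be the likelihood ratio of one observation relative to the null task. With covariances taken under the uniform measure on $M$,

$$0\le\mathbb E_0[\ell_g\ell_{g'}]=1+\lambda\operatorname{Cov}(g,g'),\qquad \lambda=\frac{\gamma^2}{2(1-t)^2\rho(1-\rho)}\le5\gamma^2 .$$

Take $g=g_{a,b}$ and $g'=g_{a',b'}$. The intersection bounds above give three cases.

- If $a\ne a'$ and $b\ne b'$, then $\mathbb E[gg']\le(1-1/q)^2p^2=t^2$, so the covariance is nonpositive.
- If $a=a'$ and $b\ne b'$, the covariance is at most $(1-1/q)p^2-t^2\le p^2/q$.
- If $b=b'$, the covariance is at most $p$.

For two independent uniform alternatives, the last two cases have probabilities at most $q^{-v'}$ and $p^r$, respectively. Since

$$\chi^2(\mathbb P_1\|\mathbb P_0)=\mathbb E_{g,g'}\big[(1+\lambda\operatorname{Cov}(g,g'))^n-1\big],$$

inequality (4) follows. ∎

### A.2 Proof of Lemma 2

Let $p=C\epsilon_F$ with $C$ large. If $p>1/2$, the bound $2p$ is trivial. Otherwise, for $g\in\mathcal F$, define the events

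$$D_g=\{g(X)\ne f(X)\},\qquad D_g^+=D_g\cap\{\tilde Y=f(X)\},\qquad D_g^-=\{\tilde Y=g(X)\}\cap\{\tilde Y\ne f(X)\}.$$

Each of these three classes has VC dimension at most $d$. This is immediate for the first two. For the third, a shattered set of pairs $(x_i,y_i)$ has distinct $x_i$. The definition of graph dimension then applies with any function sending $x_i$ to $y_i$.

Since $p\ge d/N$, we have $\ln(1/p)\le\ln(e+N/d)$. Fact 1 therefore applies to each class with $\theta=\gamma/3$ and confidence $\delta/3$. Work on the event where all three conclusions hold.

Both $D_g^+$ and $D_g^-$ are subsets of $D_g$, and (1) gives $P(D_g^+)-P(D_g^-)\ge\gamma P(D_g)$. If $P(D_g)>p$, the empirical noisy error of $g$ minus that of $f$ equals

$$\hat P(D_g^+)-\hat P(D_g^-)\ge(\gamma-2\theta)P(D_g)>0 .$$

Such a $g$ is not a minimizer. Hence $P(D_{\hat f})\le p$, and so $\hat P(D_{\hat f})\le2p$. ∎

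### A.3 Proof of Lemma 3

Put

$$\theta=C\sqrt{\frac{v\ln(1/\alpha)+K+L}{\alpha n}},\qquad \tau=\frac{2\beta+18\theta}{\gamma}.$$

Then $\tau\le C\kappa$. For small $\kappa$, we have $\tau\le1/2$ and $\theta\le1/4$.

For each $\Lambda\subset\mathcal Y$, apply Fact 1 to the sets $E\times\Lambda$, $E\in\mathcal E$, under the noisy distribution. Use $p=\alpha/4$ and confidence $2^{-K}\delta$. Work on the event where all these conclusions hold.

Every $E_k$ has empirical mass at least $3\alpha/4$, so it is a candidate. Every candidate $E$ has $P(E)\ge\alpha/4$, and hence $\hat P(E)\ge3P(E)/4$. For all candidates and all $\Lambda$, it follows that

$$\big|\hat P(\tilde Y\in\Lambda\mid E)-P(\tilde Y\in\Lambda\mid E)\big|\le\frac{2\theta P(E)}{\hat P(E)}\le3\theta. \tag{7}$$

Let row $k$ of $\Pi$ be the distribution of the clean label given $X\in\hat E_k$. Column dominance, the choice of $\hat E_k$, and (7) give

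$$Q_{kk}-\gamma(1-\Pi_{kk})\ge P(\tilde Y=k\mid\hat E_k)\ge P(\tilde Y=k\mid E_k)-6\theta\ge Q_{kk}-\beta-6\theta .$$

Thus $\|\Pi-I\|_\infty\le(2\beta+12\theta)/\gamma$.

Row $k$ of $\Pi Q$ is the distribution of the noisy label in $\hat E_k$. So (7) also gives $\|\hat Q-\Pi Q\|_\infty\le6\theta$. Consequently,

$$\|\hat QQ^{-1}-I\|_\infty\le\|\Pi-I\|_\infty+6\theta/\gamma\le\tau .$$

By the Neumann series, $\hat QQ^{-1}$ is invertible. Its inverse $Q\hat Q^{-1}$ is within $2\tau$ of $I$ in the same norm. ∎

### A.4 Proof of Lemma 4

Fix $S,D_t,x$, and let $e_1,\dots,e_K$ be the standard basis vectors. For $|I|=m$, define the multilinear map

$$\Phi_I\big((z_i)_{i\in I}\big)=\sum_{k\in\mathcal Y^I}\Big(\prod_{i\in I}z_i(k_i)\Big)A\big((X_i,k_i)_{i\in I},D_t\big)(x).$$

Since $A$ takes values in $\Sigma$, we have $\|\Phi_I(z)\|\le\prod_i\|z_i\|_1$.

Let $\xi_i$ be row $\tilde Y_i$ of $G$. Its mean $\mu_i$ is row $Y_i$ of $QG$, so $\|\mu_i-e_{Y_i}\|_1\le\eta$. The vectors $\zeta_i=\xi_i-\mu_i$ are independent and centered.

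**Decomposition.** The fraction of $m$-sets that contain a given $j$-set is

$$a_j=\binom mj\Big/\binom nj\le(m/n)^j.$$

Substituting $\xi_i=\mu_i+\zeta_i$ in (6) gives

$$\tilde A_G(\tilde S)(x)=\sum_{|J|\le m}a_{|J|}W_J,\qquad W_J=\sum_{k\in\mathcal Y^J}\Big(\prod_{i\in J}\zeta_i(k_i)\Big)F_J(k).$$

Here $F_J(k)$ is the average, over $I\supset J$, of $\Phi_I$ evaluated at $e_{k_i}$ for $i\in J$ and at $\mu_i$ for $i\in I\setminus J$. It is nonrandom, and

$$\|F_J(k)\|\le(1+\eta)^{m-|J|}.$$

For $J\ne J'$, integrating over an index in their symmetric difference shows that $\mathbb E\langle W_J,W_{J'}\rangle=0$.

**Bias.** Expanding $\mu_i=e_{Y_i}+(\mu_i-e_{Y_i})$ and using $m\eta\le1/2$ gives

$$\|W_\emptyset-\bar A(S)(x)\|\le(1+\eta)^m-1\le2m\eta .$$

**Variance.** We have $\|G\|_\infty\le\|Q^{-1}\|_\infty\|QG\|_\infty\le(1+\eta)/\gamma$. For $\phi\in\mathbb R^K$, the Cauchy–Schwarz inequality gives

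$$\langle\xi_i,\phi\rangle^2\le\|G\|_\infty\sum_k|\xi_i(k)|\,\phi_k^2 .$$

Therefore $\operatorname{Cov}(\zeta_i)\preceq\operatorname{diag}(w_i)$, where

$$w_i(k)=\|G\|_\infty\,\mathbb E|\xi_i(k)|,\qquad \sum_kw_i(k)\le(1+\eta)^2\gamma^{-2}.$$

Tensor products preserve this order on positive semidefinite matrices. Applying it to each output coordinate yields

$$\mathbb E\|W_J\|^2\le\sum_{k\in\mathcal Y^J}\Big(\prod_{i\in J}w_i(k_i)\Big)\|F_J(k)\|^2\le(1+\eta)^{2m}\gamma^{-2|J|}\le e\,\gamma^{-2|J|}.$$

By orthogonality and the identity $\binom nja_j=\binom mj$,

$$\mathbb E\big\|\tilde A_G(\tilde S)(x)-W_\emptyset\big\|^2\le e\sum_{j=1}^m\binom mj\Big(\frac m{\gamma^2n}\Big)^j\le e\big(e^{m^2/N}-1\big)\le\frac{4m^2}N .$$

The last step uses $m^2/N\le1/2$. Taking the square root and adding the bias proves the lemma. ∎
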